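# Approximating additive integrality gaps

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the largest additive integrality gap, over all right-hand sides, of integer programs in standard form with $n$ variables and a fixed number of constraints. We reduce its approximation, losing only a constant factor, to diameters of finite abelian groups, and we prove an approximate min–max theorem for such diameters. As a consequence, approximating the gap within a factor $O(\log^{9/2}n)$ is in $\mathrm{coNP}\cap\mathrm{AM}$, and is not NP-hard unless the polynomial hierarchy collapses. On the other hand, every constant factor is NP-hard. Some factor polynomial in $n$ can be achieved in polynomial time if and only if the same holds for the length of a shortest lattice vector.

**Mathematics Subject Classification** 90C10 · 52C07 · 11H06 · 68Q17

## 1 Introduction

The quality of a linear programming relaxation is measured by its distance from the integer optimum. Let $A$ be an integral $d\times n$ matrix of rank $d$, and let $c$ be an integral vector for which $y^{\mathrm T}A\le c^{\mathrm T}$ is solvable. Put

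$$\mathrm{IP}(b)=\min\{c^{\mathrm T}x: Ax=b,\ x\ge0\text{ integral}\},\qquad \mathrm{LP}(b)=\min\{c^{\mathrm T}x: Ax=b,\ x\ge0\}.$$

The *additive integrality gap* of $(A,c)$ is

$$\mathrm{gap}(A,c)=\sup_b\big(\mathrm{IP}(b)-\lceil\mathrm{LP}(b)\rceil\big),$$

where $b$ runs over the integral vectors with a feasible relaxation. The gap may be infinite.

Gap zero is the integer rounding property. For fixed $d$ it can be recognized in polynomial time, by the Hilbert basis test of Cook, Lovász and Schrijver [6]. Eisenbrand, Hähnle, Pálvölgyi and Shmonin [8] asked the same question for $\mathrm{gap}(A,c)\le\gamma$. They gave a polynomial test for fixed $d$ and $\gamma$ and the all-one objective, and they proved NP-hardness for general objectives, already when $d=\gamma=1$.

In judging a relaxation one is often content with the order of magnitude of the gap. Can it be determined efficiently? And does a large gap always have a reason that can be checked? A bad right-hand side is not such a reason, since verifying that it is bad means proving a lower bound for an integer program.

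We therefore consider the following promise problem, where $\alpha\ge1$.

> $\alpha$-GAP: given $(A,c)$ and an integer $\gamma\ge1$, accept if $\mathrm{gap}(A,c)\le\gamma$ and reject if $\mathrm{gap}(A,c)>\alpha\gamma$.

All numbers are written in binary. We let $\Delta\ge2$ be an upper bound on $\gamma$ and on the absolute values of the entries of $A$ and $c$.

### 1.1 Contribution of this paper

For every fixed $d\ge1$, with arbitrary objectives and with $n$ and $\gamma$ part of the input, we prove the following.

(a) For every constant $\alpha$, $\alpha$-GAP is NP-hard, even for $\gamma=1$.

(b) For some $\alpha=O(\log^{9/2}n)$, $\alpha$-GAP is in $\mathrm{coNP}\cap\mathrm{AM}$. It is not NP-hard, even under Turing reductions, unless the polynomial hierarchy collapses.

(c) There is a polynomial algorithm for some $\alpha=n^{O(1)}$ if and only if the length of a shortest lattice vector can be approximated in polynomial time within some factor polynomial in the dimension.

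(d) There is a polynomial algorithm for $\alpha=n^3\,2^{O(\sqrt{\log\Delta})}$.

The main result is (b). Its factor does not depend on the size of the entries. All four statements also hold for the Frobenius number. We do not determine where, between (a) and (b), NP-hardness ends.

Fixing $d$ is necessary. For $c=0$ the gap is $0$ if the columns of $A$ form a Hilbert basis and infinite otherwise, and Pap [20] showed that deciding which holds is coNP-hard.

The results rest on two structural theorems. Theorem 1 shows that, after one polynomial test, the gap is controlled up to a constant factor by the diameters of polynomially many weighted abelian groups. To prove it, we set aside a small part of the right-hand side, shrink the rest greedily, and use the reserved part to absorb the remainder.

Theorem 4 shows that, up to a polylogarithmic factor, a large diameter has only two possible causes. Either the light generators span a subgroup of large index, or the group maps densely into a torus of large volume in which the light generators are short. Both causes can be checked in polynomial time.

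### 1.2 Related work

If $n$ is fixed, gaps over the integer-feasible right-hand sides can be computed exactly [13, 9], and so can the Frobenius number [14]. For variable $n$, NP-hardness of related gap problems was shown by Aliev [2] and by Aliev, Henk and Oertel [3]. Matsubara [19] proved that the Frobenius problem is complete for the second level of the polynomial hierarchy; see Rothvoss [24] for an exposition. With the reduction in [8], this makes exact gap testing $\Pi_2^p$-hard. These hardness results concern exact computation.

Groups were introduced into integer programming by Gomory [10]. His relaxations are guaranteed to be exact for right-hand sides deep inside the cone of an optimal basis. Theorem 1 has to cover all right-hand sides, and it uses different groups.

Theorem 4 is a discrete counterpart of the volume bounds for covering radii proposed by Kannan and Lovász [15]. Dadush and Regev [7] showed that a reverse Minkowski theorem would make these bounds tight up to polylogarithmic factors in the Euclidean case, and would thereby give coNP certificates. Regev and Stephens-Davidowitz [22] proved that theorem, and it is our main external tool. Reis and Rothvoss [23] treated all convex bodies; see also [18].

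These results do not directly give Theorem 4. The covering radius associated with a group equals its diameter *plus the sum of the weights of all generators* [14, 2]. Even after useless generators are deleted, that sum can be about $n$ times the diameter.

The AM protocol and the use of set cover are adapted from the work of Guruswami, Micciancio and Regev [12] on covering radii of lattices and codes.

### 1.3 Some basic definitions and notation

We write $\log$ for the binary logarithm and $|x|$ for the Euclidean norm. For a lattice $L$, the symbols $L^*$, $\lambda_1(L)$ and $\mu(L)$ denote its dual, the length of a shortest nonzero vector, and its covering radius. We set $\det\{0\}=1$. In dimension $n$, Banaszczyk's transference theorem [4] states that

$$1/2\le\lambda_1(L)\,\mu(L^*)\le n/2.\tag{1}$$

The problem $\kappa$-GapSVP is to distinguish $\lambda_1(L)\le1$ from $\lambda_1(L)>\kappa$ for a full-rank rational lattice $L$.

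A *group instance* $\mathcal G$ consists of a finite abelian group $G$, elements $g_1,\dots,g_n\in G$ called *generators*, and positive rational *weights* $\ell_1,\dots,\ell_n$. The group is given as a product of cyclic groups, with their orders in binary. The *diameter* is

$$\operatorname{diam}\mathcal G=\max_{g\in G}\ \min\Big\{\sum_j\ell_jx_j:\ \sum_jx_jg_j=g,\ x\ge0\text{ integral}\Big\},$$

which is infinite if the $g_j$ do not generate $G$.

Suppose that the $g_j$ generate $G$ and that all weights are at most $1$. The *relation lattice* $L=\{(\ell_jx_j)_j: x\in\mathbb Z^n,\ \sum x_jg_j=0\}$ then satisfies

$$\mu(L)-\sqrt n\le\operatorname{diam}\mathcal G\le2n\,\mu(L).\tag{2}$$

Indeed, each point of $\mathbb R^n$ is within $\sqrt n$ of the grid $\prod_j\ell_j\mathbb Z$, and each grid point is within $\operatorname{diam}\mathcal G$ of $L$. Conversely, every coset of $L$ meets the cube $[0,2\mu(L)]^n$.

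## 2 From relaxed Hilbert bases to finite groups

This section reduces gap testing to group instances.

**Theorem 1** *For each fixed $d$ there are an integer $K$ and a polynomial algorithm with the following behavior. Given $(A,c)$ and positive integers $\gamma$ and $\beta$, it either correctly reports that $\mathrm{gap}(A,c)>\gamma$, or it outputs a list of group instances such that*

1. *if $\mathrm{gap}(A,c)\le\gamma$, then all of them have diameter at most $1$;*
2. *if all of them have diameter at most $\beta$, then $\mathrm{gap}(A,c)\le K\beta\gamma$.*

*Each instance has at most $n+1$ generators, and its group has order $\Delta^{O(1)}$, independently of $\beta$.*

Let $m=d+1$, and let $a_0,\dots,a_n\in\mathbb Z^m$ be the columns of $\begin{pmatrix}1&c^{\mathrm T}\\0&A\end{pmatrix}$. They span $\mathbb R^m$. Let $C$ be their cone and $M$ the set of their non-negative integral combinations. By [8, Theorem 1], the gap is at most an integer $\gamma$ exactly when the columns form a *$\gamma$-relaxed Hilbert basis*, that is, when

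$$v+\gamma a_0\in M\quad\text{for all }v\in C\cap\mathbb Z^m.\tag{3}$$

Write $x\preceq y$ if $y-x\in C$. We do not assume that $C$ is pointed, and we put $N=C\cap(-C)$. Dual feasibility gives $a_0\notin N$. The negative of a column in $N$ is a non-negative rational combination of columns in $N$. Hence $M\cap N$ is a lattice that spans $N$.

Every column used in an integral representation of a vector $v'$ satisfies $a_j\preceq v'$. So (3) implies

$$v'\in\operatorname{cone}\{a_j:a_j\preceq v'\}\quad\text{for all integral }v'\succeq\gamma a_0.\tag{P}$$

We test this condition with a hyperplane arrangement, a tool also used in [8].

**Lemma 1** *For fixed $d$, condition* (P) *can be tested in polynomial time.*

*Proof* Take all linear hyperplanes spanned by columns, together with their translates by $\gamma a_0$ and by each $a_j$. This arrangement has polynomially many relatively open faces, and they can be enumerated in polynomial time.

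By Carathéodory's theorem, membership in a cone generated by columns depends only on the position of a point relative to the linear hyperplanes. Hence the following are constant on each face: whether $v'\succeq\gamma a_0$, the set $\{j:a_j\preceq v'\}$, and whether $v'$ lies in the cone of these columns. It remains to search each violating face for an integral point, using Lenstra's algorithm [17]. □

If (P) fails, the algorithm reports that the gap exceeds $\gamma$. *For the rest of the section we assume* (P).

Fix a rational vector $u\succeq\gamma a_0$, which will serve as a unit of size. For $x\in C$ let

$$|x|_u=\min\{\lambda\ge0:x\preceq\lambda u\}.$$

This function is sublinear and vanishes exactly on $N$. It is finite exactly on the smallest face $C_u$ of $C$ that contains $u$.

**Lemma 2** *There is a linear function $f$ with $|x|_u\le f(x)\le m|x|_u$ on $C_u$. In particular, if $x=\sum\lambda_ja_j\in C_u$ with positive coefficients, then $\sum\lambda_j|a_j|_u\le m|x|_u$.*

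*Proof* Let $Y$ be the set of linear functions on the span of $C_u$ that are non-negative on $C_u$ and equal to $1$ at $u$. The vector $u$ is in the relative interior of $C_u$, and $u\notin N$. Thus $Y$ is a nonempty polytope of dimension at most $m-1$, and $|x|_u=\max_{y\in Y}y(x)$ for $x\in C_u$.

By the Minkowski–Radon inequality, the maximum of a non-negative affine function on $Y$ is at most $m$ times its value at the centroid $\bar y$. So $f=m\bar y$ works. The last claim follows because the columns in the sum lie in the face $C_u$. □

Condition (P) lets us shrink a vector at a cost that is logarithmic in its size.

**Lemma 3** *Let $v\in C\cap\mathbb Z^m$ with $|v|_u\le R$, where $R\ge1$, and let $k=\lceil2m\ln(mR)\rceil$. Then $v+k\gamma a_0\in p+M$ for some $p\in C\cap\mathbb Z^m$ with $|p|_u\le2m^2$.*

*Proof* By (P), the vector $v'=v+\gamma a_0$ is a positive combination of at most $m$ columns $a_j\preceq v'$. One term $\lambda a_j$ satisfies $f(\lambda a_j)\ge f(v')/m$.

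Let $t=\max\{1,\lfloor\lambda\rfloor\}\ge\lambda/2$. Either $t\le\lambda$ or $t=1$, so $v'-ta_j$ is an integral vector of $C_u$. Since $f(\gamma a_0)\le m$,

$$f(v'-ta_j)\le\Big(1-\frac1{2m}\Big)\big(f(v)+m\big).$$

After $k$ such steps we reach a vector $p$ with $f(p)\le e^{-k/(2m)}mR+m(2m-1)\le2m^2$. □

Next we define the group that deals with the remainder $p$. Let $q=m+2$, and let $V(s)$ be the span of the columns with $|a_j|_u\le s$. For $s\ge1$ it contains $N$ and $a_0$. Its dimension can therefore increase at most $m-1$ times as $s$ grows from $1$. So we can choose $s=(2m^2+1)q^{2i}$, with $0\le i<m$, such that

$$V:=V(s)=V(q^2s).$$

Among the vectors $\lfloor qs/|a_j|_u\rfloor\,a_j$ with $0<|a_j|_u\le qs$, choose $w_1,\dots,w_r$ whose images form a basis of $V/N$ of largest absolute determinant. Then $w_i\in M$ and $|w_i|_u\le qs$. The instance $\mathcal G_u$ has the finite group

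$$G_u=(\mathbb Z^m\cap V)\big/\big((M\cap N)+\mathbb Zw_1+\dots+\mathbb Zw_r\big).$$

Its generators are the classes of the columns with $0<|a_j|_u\le q^2s$, and their weights are $|a_j|_u/(mq^2s)$.

**Lemma 4** *If $\mathrm{gap}(A,c)\le\gamma$, then $\operatorname{diam}\mathcal G_u\le1$.*

*Proof* Every class has a representative $p\in N+\sum_i[0,1)w_i$. This vector lies in $C$, and $|p+\gamma a_0|_u\le mqs+1\le q^2s$.

By (3), $p+\gamma a_0=\sum x_ja_j$ with $x\ge0$ integral. All columns used have $|a_j|_u\le q^2s$, and Lemma 2 gives $\sum x_j|a_j|_u\le mq^2s$. Columns in $N$ vanish in $G_u$. Finally, $p+\gamma a_0$ runs through all classes when $p$ does. □

In the other direction, a small diameter gives a single vector that absorbs every possible remainder.

**Lemma 5** *There is an integer $K_1$, depending only on $d$, with the following property. If $\operatorname{diam}\mathcal G_u\le\beta$, then some $w\in M$ with $|w|_u\le K_1\beta$ satisfies $w+p\in M$ for all $p\in C\cap\mathbb Z^m$ with $|p|_u\le2m^2$.*

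*Proof* For $x\in V$, let $\|x\|$ be the largest absolute coordinate of $x+N$ in the basis $w_1,\dots,w_r$. By Cramer's rule and the choice of this basis,

$$\|a_j\|\le\frac{2|a_j|_u}{qs}\quad\text{whenever }|a_j|_u\le qs.\tag{4}$$

We first show that

$$\|x\|\le(2m+2)\,|x|_u/s\quad\text{for all }x\in C\cap V.\tag{5}$$

Both sides vanish on $N$, so by scaling we may assume $|x|_u=s$. Take a basis of $V$ consisting of columns with $|a_j|_u\le s$. Some combination $z$ of these, with coefficients in $[0,1)$, makes $x+z$ integral.

The vector $v'=x+z+\gamma a_0$ has $|v'|_u\le s+ms+1\le qs$. By (P), it is a non-negative combination of columns to which (4) applies. Lemma 2 then gives $\|v'\|\le2m$. Also $\|z+\gamma a_0\|\le2(ms+1)/(qs)\le2$ by (4). This proves (5).

Now let $p$ be as in the statement. We have $|p+\gamma a_0|_u\le s$, so $p\in V$ by (P). The diameter bound gives a vector $p'\in M\cap V$ in the class of $p$ with $|p'|_u\le\beta mq^2s$. Thus

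$$p=p'+\sum_i\nu_iw_i+z',\qquad\nu_i\in\mathbb Z,\quad z'\in M\cap N.$$

By (5), $|\nu_i|\le\|p\|+\|p'\|\le T:=(2m+2)(mq^2+1)\beta$. Put $w=T\sum_iw_i$. Then $w+p\in M$ and $|w|_u\le Tmqs$. Since $s$ is bounded in terms of $d$, the lemma follows. □

*Proof of Theorem 1* Let $\varepsilon=1/(2K_1\beta)$. The algorithm lists $\mathcal G_u$ for all vectors

$$u=\gamma a_0+\sum_{j\in B}\theta_ja_j,$$

where $B$ is a basis of $\mathbb R^m$ among the columns, and each $\theta_j$ is either $0$ or a power of two in $[\varepsilon/|\det B|,\,1]$. There are polynomially many such vectors. Each instance is computed by linear programming, enumeration of bases and a Smith normal form computation.

The order of $G_u$ is at most the product of the lengths of the $w_i$ and of columns forming a basis of $N$. For $a_j\notin N$, some integral facet normal $y$ of $C$, with entries $\Delta^{O(1)}$, has $y^{\mathrm T}a_j\ge1$. Hence $|a_j|_u\ge1/y^{\mathrm T}u\ge\Delta^{-O(1)}$. This bounds the $w_i$ and gives $|G_u|\le\Delta^{O(1)}$.

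Statement 1 is Lemma 4. For statement 2 we must show that $v+K\beta\gamma a_0\in M$ for every $v\in C\cap\mathbb Z^m$. After subtracting an element of $M$, we may assume that $v=\sum_{j\in B}\lambda_ja_j$ for a basis $B$, with $0\le\lambda_j<1$. The nonzero $\lambda_j$ are at least $1/|\det B|$. Rounding each nonzero $\varepsilon\lambda_j$ up to a power of two gives a listed vector $u$ with

$$\varepsilon v+\gamma a_0\preceq u\preceq2\varepsilon v+\gamma a_0.$$

Take $w$ from Lemma 5. Then $w\preceq K_1\beta u\preceq v+K_1\beta\gamma a_0$. Therefore

$$v_1=v+K_1\beta\gamma a_0-w$$

is an integral vector of $C$, and $|v_1|_u\le1/\varepsilon$. Apply Lemma 3 to $v_1$, with $k=\lceil2m\ln(2mK_1\beta)\rceil$. We obtain

$$v+(K_1\beta+k)\gamma a_0\in w+p+M\subseteq M.$$

Finally, $K_1\beta+k\le K\beta$ for an integer $K$ that depends only on $d$. □

The proof gives $K=m^{O(m)}$.

## 3 Hardness of approximate gap testing

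It suffices to treat $d=1$, since additional constraints $x_{n+i}=b_{1+i}$ on new variables of cost zero do not change the gap. As in [8], we pass through the Frobenius problem.

Let $r_0,\dots,r_n$ be positive integers with greatest common divisor $1$. Call an integer *representable* if it is a non-negative integral combination of them. The *Frobenius number* $F$ is the largest integer that is not representable.

**Lemma 6** *Let $T>0$ be representable and let $\gamma\ge1$ be an integer. The family*

$$\min\Big\{y:\ \sum_jr_jx_j-Ty=b,\ x,y\ge0\text{ integral}\Big\}$$

*has gap at most $\gamma$ if and only if $F<\gamma T$.*

*Proof* The number $\lceil\mathrm{LP}(b)\rceil$ is the least integer $y\ge0$ for which $h=b+Ty\ge0$, and every integer $h\ge0$ arises in this way. Adding $T$ preserves representability. So the gap is at most $\gamma$ exactly when $h+\gamma T$ is representable for all $h\ge0$. □

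Lemma 6 also transfers our upper bounds to the problem of distinguishing $F<T$ from $F\ge2\alpha T$, for integers $T,\alpha\ge1$. If $T<\min r_j$, then $F\ge T$. Otherwise one rounds $T$ up to a multiple of $\min r_j$. The hard instances below are themselves Frobenius instances.

**Lemma 7** *Given an integer $k\ge1$ and a cyclic group instance with $n$ generators, unit weights and finite diameter $D$, one can construct in polynomial time a pair $(A,c)$ with one row and $n+2$ columns such that, for all integers $\alpha\ge1$,*

$$D\le k\ \Rightarrow\ \mathrm{gap}(A,c)\le1,\qquad D>2\alpha k\ \Rightarrow\ \mathrm{gap}(A,c)>\alpha.$$

*Proof* Let the group be $\mathbb Z/h\mathbb Z$, with $0\le g_j<h$. Put $r_0=h$ and $r_j=h+g_j$. If a residue needs $i$ generators, then its least representable member lies in $[ih,2ih]$. The largest of these least members is $F+h$. Hence $(D-1)h\le F<2Dh$, and we apply Lemma 6 with $T=2kh$. □

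**Theorem 2** *For every constant $\alpha$, $\alpha$-GAP is NP-hard, even for $d=\gamma=1$.*

*Proof* We may assume that $\alpha$ is an integer. By Trevisan [25], there is a constant $B$ for which the following is NP-hard: given $k$ and a set cover instance with sets of size at most $B$, distinguish optimum at most $k$ from optimum greater than $2\alpha k$.

Let the ground set be $\{1,\dots,s\}$, and let $p_1<\dots<p_s$ be the first $s$ primes. The group $\prod_i\mathbb Z/p_i\mathbb Z$ is cyclic. As generators, take all elements whose support lies in one of the sets. There are at most $p_s^B$ of them per set.

A cover by $i$ sets expresses every element as a sum of at most $i$ generators. Conversely, a representation of an element of full support yields a cover. So the diameter equals the set cover optimum, and Lemma 7 applies. □

**Theorem 3** *If $\alpha$-GAP with $d=\gamma=1$ has a polynomial algorithm for some $\alpha=n^{O(1)}$, then $\kappa$-GapSVP has one for some $\kappa=n^{O(1)}$.*

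*Proof* Let $L$ have dimension $n$. Let the integer $\alpha$ bound the factor achieved for $n+2$ columns, and put $\kappa=32\alpha n^2$. Following Paz and Schnorr [21], we approximate a multiple of $L^*$ by a lattice with cyclic quotient.

Take an upper triangular basis matrix $B$ of $L^*$. Choose a positive multiple $Z$ of $\kappa$ such that $ZB$ is integral and $(ZB)^{-1}$ has operator norm at most $1/2$. Let $B'=ZB+J$, where $J$ has ones just below the diagonal and zeros elsewhere. Since $B'=(I+J(ZB)^{-1})ZB$,

$$\tfrac12Z\mu(L^*)\le\mu(B'\mathbb Z^n)\le\tfrac32Z\mu(L^*).$$

Deleting the first row and last column of $B'$ leaves a matrix of determinant $1$. Hence $\mathbb Z^n/B'\mathbb Z^n$ is cyclic. Let $D$ be its diameter, with the unit vectors as generators of weight $1$.

Now use (1) and (2). If $\lambda_1(L)>\kappa$, then $D\le k:=2n^2Z/\kappa$. If $\lambda_1(L)\le1$, then $D\ge Z/4-\sqrt n>Z/8=2\alpha k$. Lemma 7 completes the reduction. □

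## 4 The case of polylogarithmic factors

Let $\mathcal G$ be a group instance with at most $n$ generators, where $n\ge2$. We define two kinds of certificates for $\operatorname{diam}\mathcal G>1$.

An *index obstruction* is an integer $t\ge1$ such that the generators of weight at most $1/t$ generate a subgroup of index greater than $(n+1)^{t-1}$.

For $t>0$, call $j$ *$t$-light* if $t\ell_j\le1/4$. A *volume obstruction* consists of a number $t>0$, a lattice $\Lambda$ spanning a Euclidean space $E$ of dimension $k\ge1$, and a homomorphism $\varphi:G\to E/\Lambda$, such that

- (V1) the lattice $\Gamma=\{z\in E:z+\Lambda\in\varphi(G)\}$ contains $k$ linearly independent vectors of length at most $1/4$;
- (V2) for each $t$-light $j$, the class $\varphi(g_j)$ contains a vector $z_j$ with $|z_j|\le t\ell_j$;
- (V3) $\det\Lambda>\frac12(n+1)^{400t}$.

We encode $t$ as a fraction in unary. A volume obstruction is further given by a rational basis of $\Lambda$, the values of $\varphi$ on generators of the cyclic factors of $G$, and the vectors in (V1) and (V2). Both kinds of obstruction can then be verified in polynomial time by integer linear algebra.

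**Theorem 4** *If $\mathcal G$ has an obstruction of either kind, then $\operatorname{diam}\mathcal G>1$. Conversely, there is an absolute constant $c_0$ such that, if $\operatorname{diam}\mathcal G>c_0\log^{9/2}n$, then $\mathcal G$ has an obstruction of polynomial encoding length.*

By scaling the weights, this determines the diameter up to the factor $c_0\log^{9/2}n$. We begin with the first assertion. The random rounding in its proof is a form of Maurey's empirical method. For a discrete set $X$, write $\rho_s(X)=\sum_{x\in X}e^{-\pi|x|^2/s^2}$.

**Lemma 8** *If $\operatorname{diam}\mathcal G\le1$, then there is no obstruction.*

*Proof* A sum of weight at most $1$ has at most $t-1$ terms of weight greater than $1/t$. This excludes index obstructions.

Suppose that (V1) and (V2) hold. Put $q_j=\lfloor1/(t\ell_j)\rfloor$ for $t$-light $j$, and $q_j=1$ otherwise. In both cases $1/q_j\le4t\ell_j$.

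Write $g\in G$ as $\sum x_jg_j$, with $x\ge0$ integral and $\sum\ell_jx_j\le1$. Round each $x_j$ independently to an adjacent multiple $X_j$ of $q_j$, so that $\mathbb EX_j=x_j$. Only light coordinates change, and $\operatorname{Var}X_j\le q_jx_j$. The error $e=\sum_{j\text{ light}}(x_j-X_j)z_j$ lies in $\Gamma$, and

$$\mathbb E\sum_jX_j/q_j\le4t,\qquad\mathbb E|e|^2\le\sum_{j\text{ light}}q_jx_jt^2\ell_j^2\le t.$$

So some outcome has $\sum X_j/q_j+|e|^2\le5t$. There are at most $(n+1)^{5t}$ possibilities for such a vector $X$, and $X$ and $e$ determine $\varphi(g)$. Hence

$$|\Gamma/\Lambda|\le(n+1)^{5t}\cdot\#\{e\in\Gamma:|e|^2\le5t\}\le(n+1)^{5t}e^{80\pi t}\rho_{1/4}(\Gamma).$$

By (V1), $\Gamma$ has a basis with Gram–Schmidt lengths $h_i\le1/4$. For every real $a$ one has $\rho_s(h\mathbb Z+a)\le\rho_s(h\mathbb Z)\le1+s/h$. Summing over one coefficient at a time gives

$$\rho_{1/4}(\Gamma)\det\Gamma\le\prod_i(h_i+1/4)\le2^{-k}.$$

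As $\det\Lambda=|\Gamma/\Lambda|\det\Gamma$ and $e^{80\pi}<2^{363}$, condition (V3) fails. □

For the converse we collect a cheap supply of generators that reaches the whole group. We may assume that $G$ is nontrivial.

A *stock* $R$ is a sequence of pairs $(j_1,\sigma_1),\dots,(j_p,\sigma_p)$, with rational $\sigma_i\ge4$, such that the $g_{j_i}$ generate $G$. Indices may repeat. Its *cost* is $\sum_i\sigma_i\ell_{j_i}$, and $\lambda R$ denotes the stock with all $\sigma_i$ multiplied by $\lambda$. Define the lattice

$$L(R)=\{(\sigma_i\eta_i)_i:\ \text{some homomorphism }\chi:G\to\mathbb R/\mathbb Z\text{ has }\chi(g_{j_i})=\eta_i+\mathbb Z\text{ for all }i\}.$$

Each $y\in L(R)$ determines its homomorphism $\chi_y$, which depends additively on $y$. The dual lattice is

$$L(R)^*=\Big\{(x_i/\sigma_i)_i:\ x\in\mathbb Z^p,\ \sum_ix_ig_{j_i}=0\Big\}.$$

We measure progress by the potential

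$$\Phi(R)=\max_P\,(-\log\det P)\ \ge0,$$

where $P$ runs over the sublattices of $L(R)$ of all ranks. The maximum is attained, because determinants are lengths of lattice vectors in exterior powers. Our aim is $\Phi=0$, where the following theorem applies.

**Theorem 5** (Regev and Stephens-Davidowitz [22]) *If all sublattices of a lattice $L\subseteq\mathbb R^p$ have determinant at least $1$, then $\rho_{1/\tau}(L)\le3/2$ for $\tau=10(\log p+2)$.*

We combine it with a Gaussian tail estimate in the manner of [4].

**Lemma 9** *If a stock $R$ with $p$ pairs has $\Phi(R)=0$, then $\operatorname{diam}\mathcal G$ is at most $O(\log^{3/2}(p+1))$ times the cost of $R$.*

*Proof* Let $L=L(R)$ and $Z=\tau^p\det L$. By Poisson summation and Theorem 5, $\rho_\tau(L^*+a)\in[Z/2,3Z/2]$ for every $a\in\mathbb R^p$.

Let $r=\sqrt{\ln(6p)}$. If $x_i>r\tau$, then $|x|^2\ge|x-r\tau e_i|^2+r^2\tau^2$, and similarly if $x_i<-r\tau$. So the points of $L^*+a$ outside the cube $[-r\tau,r\tau]^p$ have mass at most $2p\,e^{-\pi r^2}\cdot3Z/2<Z/2$. Thus every coset of $L^*$ meets this cube.

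It follows that every element of $G$ equals $\sum x_ig_{j_i}$ for integers with $|x_i|\le k_i:=\lfloor r\tau\sigma_i\rfloor$. Applying this to $g-\sum k_ig_{j_i}$ represents any $g\in G$ with coefficients in $[0,2k_i]$. The weight of this representation is at most $2r\tau$ times the cost of $R$. □

The next lemma is the central step. If no single light generator helps, and the potential is still large after a slight scaling, then a volume obstruction exists.

**Lemma 10** *Let $R$ be a stock, $t>0$ and $1<\lambda\le\sqrt2$. Suppose that each $t$-light $j$ satisfies one of the following:*

1. *$R$ contains the pair $(j,1/(t\ell_j))$;*
2. *appending this pair to $R$ lowers $\Phi$ by less than $\log\lambda$.*

*If $\Phi(\lambda R)>\max\{0,\,400t\log(n+1)-1\}$, then there is a volume obstruction with parameter $t$. For rational $t$, its encoding length is polynomial in those of $\mathcal G$, $R$ and $t$.*

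*Proof* Let $L=L(R)$, and let the sublattice $Q\subseteq L$ minimize $\lambda^{\operatorname{rank}Q}\det Q$. Its rank $k$ is positive, since $\Phi(\lambda R)>0$. Let $E$ be the span of $Q$, and let $\Lambda$ be the dual of $Q$ in $E$. Then $\det\Lambda=\lambda^k2^{\Phi(\lambda R)}$, which gives (V3).

For $g\in G$, the map $y\mapsto\chi_y(g)$ is a homomorphism from $Q$ to $\mathbb R/\mathbb Z$. It therefore equals $y\mapsto\langle z,y\rangle+\mathbb Z$ for a unique class $z+\Lambda$, which we call $\varphi(g)$. This defines a homomorphism $\varphi$.

The orthogonal projection of $e_i/\sigma_i$ onto $E$ represents $\varphi(g_{j_i})$ and has length at most $1/\sigma_i\le1/4$. These projections span $E$. This proves (V1), and also (V2) in case 1.

Consider case 2. Put $\sigma=1/(t\ell_j)\ge4$, and let $\delta=2^{-\Phi(R)}$ be the least determinant of a sublattice of $L$. The extended stock has the lattice

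$$\{(y,\sigma\eta):\ y\in L,\ \chi_y(g_j)=\eta+\mathbb Z\}.$$

By assumption it has a sublattice $P'$ with $\det P'<\lambda\delta$. Let $P\subseteq L$ arise from $P'$ by deleting the last coordinate.

If $P'$ contained a nonzero vector on the last axis, then $\det P'\ge\sigma\det P\ge4\delta$, which is impossible. Hence $P'=\{(y,\sigma\langle z,y\rangle):y\in P\}$ for some $z$ in the span of $P$, and

$$\det P\cdot\sqrt{1+\sigma^2|z|^2}=\det P'<\lambda\delta.\tag{6}$$

Since $\det P\ge\delta$ and $\lambda^2\le2$, we get $|z|\le1/\sigma=t\ell_j$. Moreover $\det P<2\delta$, so $P$ contains all points of $L$ in its span.

We claim that $Q\subseteq P$. Otherwise $P\cap Q$ has rank less than $k$, and the choice of $Q$ gives $\det(P\cap Q)\ge\lambda\det Q$. The standard inequality

$$\det(P\cap Q)\det(P+Q)\le\det P\det Q$$

(see [11]) then yields $\det P\ge\lambda\det(P+Q)\ge\lambda\delta$, contrary to (6).

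Consequently $\chi_y(g_j)=\langle z,y\rangle+\mathbb Z$ for all $y\in Q$. The projection of $z$ onto $E$ therefore represents $\varphi(g_j)$, and (V2) follows.

It remains to bound the encoding length. The vectors of $L$ have a common denominator of polynomial length, and $\det Q\le1$. So a reduced basis of $Q$, and with it a basis of $\Lambda$, has polynomial length. The vectors in (V1) and (V2) lie in $\Lambda/|G|$ and have norm at most $1/4$. The values of $\varphi$ also lie in $\Lambda/|G|$ and can be reduced modulo $\Lambda$. □

*Proof of Theorem 4* The first assertion is Lemma 8. For the second, let $t_0=2^{\lceil\log n\rceil}$, and assume that there is no index obstruction with $t\le t_0$.

*The initial stock.* Scan the generators by increasing weight, and keep one whenever it enlarges the subgroup generated so far. As $t=1$ is not an obstruction, the kept elements generate $G$ and have weight at most $1$.

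Each kept element at least doubles the subgroup. So for each integer $t\le t_0$, at most $t\log(n+1)$ of them have weight greater than $1/t$. Summing over $t=2,4,\dots,t_0$ bounds their total weight by

$$n/t_0+2\log t_0\cdot\log(n+1)=O(\log^2n).$$

Let $R$ consist of these generators with $\sigma=4$, together with the pairs $(j,1/(t_0\ell_j))$ for all $t_0$-light $j$. It has at most $2n$ pairs and cost $O(\log^2n)$.

*The rounds.* Put $t_i=t_0/2^i$, and let $S$ be the least index with $400t_S\log(n+1)\le1$. Then $8\le S=O(\log n)$. Let $\lambda=1+1/S$.

In round $0$ we replace $R$ by $\lambda R$. In round $i=1,\dots,S$ we append pairs $(j,1/(t_i\ell_j))$ with $t_i$-light $j$, one at a time, as long as some such pair lowers $\Phi$ by at least $\log\lambda$. Then we replace $R$ by $\lambda R$.

Just before the scaling in round $i$, the assumption of Lemma 10 on light generators holds with $t=t_i$. So either we obtain a volume obstruction and stop, or the round ends with

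$$\Phi(R)\le\max\{0,\,400t_i\log(n+1)-1\}.\tag{7}$$

By (7) for the previous round, round $i\ge1$ appends at most $800t_i\log(n+1)/\log\lambda=O(t_i\log^2n)$ pairs. Each of them costs $1/t_i$. All scalings together multiply costs by at most $\lambda^{S+1}\le4$. Thus the stock always has $O(n\log^2n)$ pairs, polynomial encoding length and cost $O(\log^3n)$.

If we stop early, the obstruction has polynomial length. Otherwise $\Phi(R)=0$ after round $S$, and Lemma 9 gives $\operatorname{diam}\mathcal G=O(\log^{9/2}n)$. □

We can now prove the main result.

**Theorem 6** *For each fixed $d$ there is a factor $\alpha=O(\log^{9/2}n)$ for which $\alpha$-GAP is in $\mathrm{coNP}\cap\mathrm{AM}$, and is not NP-hard under Turing reductions unless the polynomial hierarchy collapses.*

*Proof* Run the algorithm of Theorem 1 with an integer $\beta=O(\log^{9/2}n)$ that is at least $c_0\log^{9/2}(n+1)$. A certificate for $\mathrm{gap}(A,c)>\gamma$ is either the algorithm's report or an obstruction for one of the listed instances. By Theorems 1 and 4, such certificates are sound, and one exists whenever the gap exceeds $K\beta\gamma$. So $K\beta$-GAP is in coNP.

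Next, $2K$-GAP is in AM. Arthur runs the algorithm with parameter $2$ in place of $\beta$, and rejects if it reports a large gap. Otherwise he picks a random element in each listed group, and Merlin must represent it with weight at most $1$. The coefficients can be taken below the order of the group.

If the gap is at most $\gamma$, Merlin always succeeds. If it exceeds $2K\gamma$, some instance has diameter greater than $2$. At most half of that group is representable with weight at most $1$, since a set $X$ with $|X|>|G|/2$ satisfies $X+X=G$.

Take $\alpha=2K^2\beta$. For Turing reductions we use an argument known from lattice problems, see [1]. Consider any query, inside or outside the promise. If its gap is at most $K\beta\gamma$, the protocol with threshold $K\beta\gamma$ convinces Arthur that the gap is at most $\alpha\gamma$, so that accepting is a legal answer. Otherwise a certificate shows that rejecting is legal.

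Merlin can therefore present an entire run of the reduction and justify every answer, with repetition to reduce the error. A Turing reduction from satisfiability would thus give $\mathrm{coNP}\subseteq\mathrm{AM}$, and the hierarchy would collapse [5]. □

## 5 The case of polynomial and larger factors

The last theorem proves (d) and, together with Theorem 3, also (c).

**Theorem 7** *Let $d$ be fixed. Then $\alpha$-GAP has a polynomial algorithm for $\alpha=n^3\,2^{O(\sqrt{\log\Delta})}$. If $\kappa$-GapSVP has a polynomial algorithm for some $\kappa=n^{O(1)}$, then $\alpha$-GAP has one for some $\alpha=n^{O(1)}$.*

*Proof* By Theorem 1, it suffices to distinguish diameter at most $1$ from diameter greater than $\beta$, for a suitable $\beta$. Delete the generators of weight greater than $1$, and reject if the others do not generate $G$. Otherwise let $n$ be their number and $L$ their relation lattice. By (2), diameter at most $1$ implies $\mu(L)\le2n$, and the diameter is always at most $2n\mu(L)$.

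For the second claim, note that $\mu(L)\le2n$ implies $\lambda_1(L^*)\ge1/(4n)$ by (1). One call to $\kappa$-GapSVP either refutes this inequality or shows that $\lambda_1(L^*)>1/(5n\kappa)$. In the latter case (1) bounds the diameter by $5n^3\kappa$.

For the first claim we use the LLL algorithm [16], with an estimate familiar from $q$-ary lattices. Start from a triangular basis of $L$ with diagonal entries $\ell_jh_j$, where the positive integers $h_j$ have product $|G|$. Its Gram–Schmidt lengths $s_j=\ell_jh_j$ satisfy

$$\prod_j\max\{1,s_j\}\le|G|.\tag{8}$$

An LLL swap replaces two consecutive lengths by two numbers that lie between them and have the same product. So (8) remains valid, and at termination $s_{j+1}\ge s_j/\sqrt2$ for all $j$.

If $s_n>4n$, then $\mu(L)\ge s_n/2>2n$, and we reject. Otherwise write the largest length as $s_i=4n\,2^h$. If $h>0$, then $n-i\ge2h$, and each of $s_i,\dots,s_{i+\lfloor h\rfloor}$ is at least $2^{h/2}$. By (8), $h^2/2\le\log|G|$. Since $\mu(L)\le\sqrt n\,s_i/2$, the diameter is at most

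$$4n^{5/2}\,2^{\sqrt{2\log|G|}}.$$

The claim follows because $|G|\le\Delta^{O(1)}$. □
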